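# The Free-Energy Cost of a Gauge in Coupling Inference with Restricted Boltzmann Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** A trained Restricted Boltzmann Machine (RBM) can be read as a Potts model with many-body couplings once a gauge has been fixed. The gauge does not change the distribution. It does decide where the learned energy is probed, and those configurations may never occur in the data. In this work, we ask how many samples are needed to determine the couplings in a given gauge, among all RBMs of size polynomial in the number $N$ of sites. The data come from a weakly coupled model of polynomial size with bounded local fields, which a bounded number of strong collective modes may split into clusters. For product gauges with single-site probabilities bounded away from zero, we prove that the logarithm of the required sample size is $\Gamma+O(\sqrt{\Gamma\ln N}+\ln N)$. Here $\Gamma$ is the free energy of the data model at the magnetizations prescribed by the gauge. Above this threshold, the couplings of all orders are determined. Below it, extra hidden units can rewrite the contact map undetectably. For such data, the zero-sum gauge can require exponentially many samples, whereas a gauge matched to the frequencies of a sizable cluster requires only polynomially many. The latter guarantee can fail with a second hidden layer.

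---

*Introduction.—* Inverse Potts models are valued because their parameters can be interpreted, most notably as contacts in a protein [1]. Neural networks can fit more of the structure of the data, and several methods translate them back into couplings [2,3]. Decelle, Navas Gómez and Seoane [4] gave a formula for the effective couplings of every order and made it practical for Restricted Boltzmann Machines (RBMs). Their formula averages finite differences of the energy over a reference measure, whose choice fixes the gauge. The uniform measure gives the zero-sum gauge, and a point mass gives the lattice-gas gauge. They found the former to be much more accurate.

This raises a question. The machine is trained on natural sequences, but its zero-sum couplings are measured on uniformly random ones. *In which gauges do the data determine the couplings of an RBM, and with how many samples?*

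Earlier work gives partial guidance. Product gauges are described in Ref. [5], and Ref. [6] computes the posterior uncertainty of gauge-fixed parameters under Gaussian priors. Explanations that evaluate a model away from the data are known to be unreliable [7] and open to manipulation [8,9]. Efficient learning is possible for RBMs with bounded degrees or small weight norms [10,11], but those guarantees do not cover general machines of polynomial size. The general tool is a change of measure, whose cost is exponential in the Kullback–Leibler divergence [12]. The transfer inequalities of Ref. [13] improve on it for low-degree polynomials, but they retain a power of an inverse density ratio. For interacting data, these costs are typically exponential in the system size in *every* product gauge.

In this work, we determine the threshold, including its leading constant, for weakly coupled data with a bounded number of strong collective modes. It is a free energy evaluated at the magnetizations of the gauge. It can vanish even when the Kullback–Leibler divergence is extensive. The proof of sufficiency uses the three-Gaussians theorem of Hua, Song and Tudose [14].

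*Effective Couplings in a Product Gauge.—* Consider $N\ge2$ sites with $q\ge2$ colors. We encode $v\in[q]^N$ by the vector $x=x(v)\in\mathbb R^{Nq}$ with entries $x_i^\mu=\delta_\mu^{v_i}$. A *model* is a distribution of the form

$$
\ln p(v)=\langle b,x\rangle+\sum_{a=1}^{N_{\rm h}}\phi\big(c_a+\langle W_a,x\rangle\big)+U(v)-\ln\mathcal Z,\qquad \phi(z)=\ln(1+e^z). \tag{1}
$$

Here $U$ is a *Potts energy*, i.e., a sum of terms $J\prod_{i\in S}x_i^{\mu_i}$ of any order. The case $U=0$ is the Potts–Bernoulli RBM. A model or Potts energy has *size at most $L$* if $Nq$, the number of hidden units, the number of terms, and the absolute values of all parameters are at most $L$. Such a model satisfies $|\ln p|\le5L^3$.

A *profile* $g=(g_i^\mu)$ assigns a probability vector to each site. We write $P_g$ for the corresponding product measure, $u$ for the uniform profile, and $g\ge\varepsilon$ when all entries are at least $\varepsilon$. The couplings of Ref. [4] in the gauge $g$ are

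$$
J_S^{\mu_S}[p]=\sum_{A\subseteq S}(-1)^{|S|-|A|}\,\mathbb E_{v\sim P_g}\ln p(\mu_A,v_{A^c}). \tag{2}
$$

These are the terms of the Hoeffding decomposition of $\ln p$ [15], which are orthogonal in $L^2(P_g)$. We can therefore compare all orders at once through

$$
d_g(p,p')^2:=\sum_{S\neq\emptyset}\sum_{\mu_S}\Big(\prod_{i\in S}g_i^{\mu_i}\Big)\big(J_S^{\mu_S}[p]-J_S^{\mu_S}[p']\big)^2=\mathrm{Var}_{P_g}\ln\frac{p}{p'}. \tag{3}
$$

If $g\ge\varepsilon$, every $n$-body coupling of $p$ lies within $\varepsilon^{-n/2}d_g(p,p')$ of that of $p'$. The zero-sum gauge is $g=u$.

*The Data Model and Its Free Energy.—* We write the data distribution as a background times a collective term,

$$
\pi(v)=\pi_0(v)\,e^{\Phi(x(v))},
$$

with the normalization absorbed in $\Phi$. Let $F(\lambda)=\ln\mathbb E_{\pi_0}e^{\langle\lambda,x\rangle}$, and let $\pi_\lambda=\pi_0e^{\langle\lambda,x\rangle-F(\lambda)}$ be the background in an external field. We make three assumptions.

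- **(A1) No frozen sites.** $\pi_0=\mathbb E\,P_Y$ for some random profile $Y\ge\varepsilon>0$.
- **(A2) Bounded susceptibility.** For every $\lambda$, the covariance matrix of $x$ under $\pi_\lambda$ has operator norm at most $\sigma^2$.
- **(A3) Few collective modes.** $\Phi$ is convex and differentiable on $\mathbb R^{Nq}$. Its gradient has entries bounded by $B$ and stays in a fixed subspace of dimension at most $k$.

Throughout, $C$ denotes a sufficiently large constant that depends only on $(q,\varepsilon,\sigma,k,B)$. It may change from line to line.

As shown in Appendix A, (A1) holds for RBMs with bounded local fields and for multi-body Potts models with bounded degrees and local fields. Assumption (A2) follows from a Dobrushin condition, which the Blume–Capel benchmark of Ref. [4] satisfies. Assumption (A3) allows further hidden units, as long as their weight vectors span at most $k$ dimensions and $\sum_a|W_{ia}^\mu|\le B$. Thus $\pi$ itself may be strongly clustered.

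We define the free energy of a profile by

$$
\boxed{\ \Gamma(g)=\sup_\lambda\big[\langle\lambda,g\rangle-F(\lambda)\big]-\Phi(g).\ } \tag{4}
$$

For $\Phi=0$, this is the Gibbs free energy at fixed magnetizations, whose weak-coupling expansion gives the Thouless–Anderson–Palmer approximation [16]. In general it need not be convex. We show in Appendix B that $0\le\Gamma(g)\le CN$ for $g\ge\varepsilon$.

*The Cost of a Gauge.—* We measure the fit of $p$ by the Kullback–Leibler divergence $D(\pi\|p)$, which is its expected shortfall in test log-likelihood. For a size $L\ge Nq$ and an accuracy $0<\eta\le1$, put

$$
\Gamma=\Gamma(g),\qquad \Lambda=\ln(L/\eta),\qquad \Delta=\sqrt{\Gamma\Lambda}+\Lambda .
$$

We write $p_U\propto p\,e^U$ for the model obtained by adding a Potts energy $U$ to $\ln p$.

**Theorem 1. Free-Energy Threshold.** *Assume (A1)–(A3) and $g\ge\varepsilon$.*

*(a) If two models $p,p'$ of size at most $L$ satisfy $D(\pi\|p),\,D(\pi\|p')\le e^{-\Gamma-C\Delta}$, then $d_g(p,p')\le\eta$.*

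*(b) Let $p$ be any model and $U$ any Potts energy, both of size at most $L$. By adding hidden units to $p$ and shifting its fields, one obtains a model $p'$ of size at most $(L/\eta)^C$ such that*

$$
d_g(p',p_U)\le\eta,\qquad D(\pi\|p')\le D(\pi\|p)+e^{-\Gamma+C\Delta}.
$$

In (b), $U$ may be any pairwise energy of the allowed size, written in the gauge $g$. The contact map then changes as prescribed, while all other orders stay the same up to $\eta$.

**Corollary 1. Sample Complexity.** *Under the assumptions of Theorem 1, suppose that $\pi$ is itself a model of size at most $L$, and draw $M$ independent samples from it.*

*(a) If $M\ge e^{\Gamma+C\Delta}$, the following holds with probability at least $1-1/L$. Every RBM $p$ of size at most $L$ whose total log-likelihood is at least that of $\pi$ minus one satisfies $d_g(p,\pi)\le\eta$. When $\pi$ is an RBM, this includes the maximum-likelihood machine in that class.*

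*(b) If $M\le e^{\Gamma-C\Delta}$, then for every Potts energy $U$ of size at most $L$ there is an RBM $p'$ of size at most $(L/\eta)^C$ with $d_g(p',\pi_U)\le\eta$, such that the laws of $M$ samples from $p'$ and from $\pi$ are within $1/L$ in total variation.*

Replacing $L$ by $(L/\eta)^C$ changes $\Delta$ only by a constant factor, so the two bounds match within one class of machines. For $L$ a sufficiently large polynomial in $N$, and $1/\eta$ at most polynomial, the number $M^*$ of samples needed to rule out all RBMs with wrong couplings thus obeys

$$
\boxed{\ \ln M^*=\Gamma(g)+O\big(\sqrt{\Gamma(g)\ln N}+\ln N\big).\ } \tag{5}
$$

The proofs are given in Appendices B–E.

*Frequency, Zero-Sum and Lattice-Gas Gauges.—* Suppose first that $\Phi=0$, and let $f=\mathbb E_\pi x$ be the single-site frequencies of the data. For $g\ge\varepsilon$, Appendix B gives

$$
\frac{|g-f|^2}{2\sigma^2}\le\Gamma(g)\le C\,|g-f|^2 , \tag{6}
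$$

where $|\cdot|$ is the Euclidean norm. Hence polynomially many samples suffice if and only if $|g-f|^2=O(\ln N)$. The *frequency gauge* $g=f$ always qualifies. The zero-sum gauge needs $e^{\Theta(N)}$ samples as soon as a fixed fraction of the sites has frequencies at a fixed distance from uniform.

Next, let $\pi=\sum_{s=1}^kw_s\pi_{\lambda_s}$ be a mixture of subfamilies that share their interactions and differ by bounded fields. Then $\Phi(x)=\ln\sum_sw_se^{\langle\lambda_s,x\rangle-F(\lambda_s)}$ satisfies (A3), and Eq. (4) becomes

$$
\Gamma(g)=-\ln\sum_sw_s\,e^{-\Gamma_s(g)} ,
$$

where $\Gamma_s$ is the Gibbs free energy of subfamily $s$. At the frequencies $f_s$ of that subfamily, $\Gamma(f_s)\le\ln(1/w_s)$. On the other hand, $\Gamma(g)\ge\min_s|g-f_s|^2/2\sigma^2$. Pooling the frequencies of distant subfamilies can therefore produce an exponentially costly gauge.

The lattice-gas gauge lies on the boundary of the set of profiles. There Eq. (4) equals $\Gamma_{\rm LG}=-\ln\pi(q,\dots,q)$, and the corresponding statement is elementary (Appendix F).

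**Proposition 1. Lattice-Gas Gauge.** *Assume (A1)–(A3). If two models of size at most $L$ have $D(\pi\|p),D(\pi\|p')\le\delta$, their $n$-body lattice-gas couplings differ by at most $C^nL^3(e^{\Gamma_{\rm LG}}\delta)^{1/2}$. Conversely, any such coupling with colors different from $q$ can be shifted by $-1$, up to $\eta$, by adding hidden units and shifting fields. The new model has size at most $(L/\eta)^C$, and $D(\pi\|\cdot)$ increases by at most $C^ne^{-\Gamma_{\rm LG}}$.*

For $\Phi=0$ we have $\Gamma(u)\le D(P_u\|\pi)$, by Eq. (7) below. Moreover, the uniform average of $-\ln\pi(v)$ is $D(P_u\|\pi)+N\ln q$. The zero-sum exponent is thus smaller than the lattice-gas exponent, averaged over reference configurations, by at least $N\ln q$. This agrees with the ordering observed in Ref. [4].

*The Role of a Single Hidden Layer.—* Equation (2) applies to any positive distribution, so one may ask whether Theorem 1 does too. It does not. For unrestricted models, the threshold is the naive mean-field free energy $\Gamma_{\rm MF}(g)=D(P_g\|\pi)$, as importance sampling suggests [12].

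**Proposition 2. Unrestricted Models.** *Assume (A1)–(A3) and $g\ge\varepsilon$, and put $\Delta'=\sqrt{N\Lambda}+\Lambda$.*

*(a) Any two distributions with $|\ln p|,|\ln p'|\le5L^3$ and $D(\pi\|p),D(\pi\|p')\le e^{-\Gamma_{\rm MF}-C\Delta'}$ satisfy $d_g(p,p')\le\eta$.*

*(b) If $\delta=e^{-\Gamma_{\rm MF}+C\Delta'}\le1/2$, then $p'=(1-\delta)\pi+\delta P_g$ satisfies $D(\pi\|p')\le2\delta$ and $d_g(p',P_g)\le\eta$.*

In (b), all couplings of order two or more are erased up to $\eta$. Up to constants, $\ln p'=\ln\pi+\phi(\ln P_g-\ln\pi+\text{const})$. This takes only one extra unit, placed in a second layer where it reads the energy itself.

For $\Phi=0$, let $\nu=\pi_\lambda$ have frequencies $g$. Since $\ln(\nu/\pi)$ is affine in $x$,

$$
\Gamma_{\rm MF}(g)=\Gamma(g)+D(P_g\|\nu). \tag{7}
$$

For the open chain $\pi\propto\exp(\beta\sum_i\delta_{v_{i+1}}^{v_i})$ with $0<\beta<1$, one finds

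$$
\Gamma(u)=0,\qquad \Gamma_{\rm MF}(u)=(N-1)\Big[\ln\frac{e^\beta+q-1}{q}-\frac\beta q\Big]>0 .
$$

Polynomially many samples therefore fix the energy of an RBM on uniformly random sequences. Yet a sample of that size almost never contains a sequence with so few equal neighbors.

The reason is a rank constraint. Define the *cut rank* of $h:[q]^N\to\mathbb R$ as the largest rank of the matrix $h(v_A,v_{A^c})$ over all $A\subseteq[N]$. RBM energies are exponentially close to functions of polynomial cut rank. The next theorem, proved in Appendix C, shows that such a function cannot be tiny on weakly correlated data and large once the correlations are removed.

**Theorem 2. Removing Correlations.** *Let $\nu=\mathbb E\,P_Y$, where $Y\ge\varepsilon$ is a random profile with mean $g$ and $\mathbb E\,e^{\langle\theta,Y-g\rangle}\le e^{\sigma^2|\theta|^2/2}$ for all $\theta$. There is $\alpha\in(0,1]$, depending only on $\sigma/\varepsilon$, such that every $h$ of cut rank at most $R$ satisfies*

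$$
\|h\|_{L^2(P_g)}\le R^3\,\|h\|_\infty^{1-\alpha}\,\|h\|_{L^2(\nu)}^{\alpha}. \tag{8}
$$

Theorem 1(a) follows in two steps. Moving the magnetizations to $g$ costs a factor of about $e^\Gamma$. Removing the remaining correlations, which would normally cost the last term of Eq. (7), has only a polynomial cost by Theorem 2.

*Conclusions.—* Under (A1)–(A3), we have shown that the statistical cost of a product gauge $g\ge\varepsilon$ is the free energy of its profile. This suggests reading an RBM in the frequency gauge of a subfamily. That gauge is still a product measure, so the input of each hidden unit remains a sum of independent terms, as the extraction scheme of Ref. [4] requires.

These results have three limits. First, the constants in the correction term are very large, so Eq. (5) is an asymptotic statement. Second, we have not verified (A1)–(A3) for protein families. Third, the theorems concern all machines of a given size that fit the data, and they do not say which one a training algorithm finds. Zero-sum couplings may well be accurate below the threshold. Under our assumptions, that accuracy must then come from regularization, training dynamics or other prior restrictions, because the likelihood does not enforce it. Finding the threshold for glassy data, with unboundedly many collective modes, remains open.

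## References

[1] S. Cocco, C. Feinauer, M. Figliuzzi, R. Monasson, and M. Weigt, Rep. Prog. Phys. **81**, 032601 (2018).

[2] J. Tubiana, S. Cocco, and R. Monasson, eLife **8**, e39397 (2019).

[3] C. Feinauer, B. Meynard-Piganeau, and C. Lucibello, PLoS Comput. Biol. **18**, e1010219 (2022).

[4] A. Decelle, A. de J. Navas Gómez, and B. Seoane, *Inferring Higher-Order Couplings with Neural Networks*, arXiv:2501.06108.

[5] A. Posfai, J. Zhou, D. M. McCandlish, and J. B. Kinney, *Gauge fixing for sequence-function relationships*, PLoS Comput. Biol. (2025).

[6] S. Petti, C. Martí-Gómez, J. B. Kinney, J. Zhou, and D. M. McCandlish, arXiv:2504.19034.

[7] G. Hooker, J. Comput. Graph. Stat. **16**, 709 (2007).

[8] D. Slack, S. Hilgard, E. Jia, S. Singh, and H. Lakkaraju, *Fooling LIME and SHAP*, AIES (2020).

[9] C. J. Anders, P. Pasliev, A.-K. Dombrowski, K.-R. Müller, and P. Kessel, *Fairwashing explanations with off-manifold detergent*, ICML (2020).

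[10] G. Bresler, F. Koehler, A. Moitra, and E. Mossel, arXiv:1805.10262.

[11] S. Goel, A. Klivans, and F. Koehler, *From Boltzmann machines to neural networks and back again*, NeurIPS (2020).

[12] S. Chatterjee and P. Diaconis, Ann. Appl. Probab. **28**, 1099 (2018).

[13] A. Kalavasis, I. Zadik, and M. Zampetakis, arXiv:2403.11963.

[14] D. M. Hua, A. Song, and S. Tudose, *On Talagrand's Convexity Conjecture*, arXiv:2605.10908.

[15] W. Hoeffding, Ann. Math. Stat. **19**, 293 (1948).

[16] T. Plefka, J. Phys. A **15**, 1971 (1982).

[17] A. D. Scott and A. D. Sokal, J. Stat. Phys. **118**, 1151 (2005).

[18] C. Külske, Commun. Math. Phys. **239**, 29 (2003).

[19] E. Nelson, J. Funct. Anal. **12**, 211 (1973).

[20] L. N. Trefethen, *Approximation Theory and Approximation Practice* (SIAM, 2013), Theorem 8.2.

[21] W. H. Wong and X. Shen, Ann. Stat. **23**, 339 (1995).

[22] J. Martens, A. Chattopadhyay, T. Pitassi, and R. Zemel, *On the representational efficiency of restricted Boltzmann machines*, NeurIPS (2013).

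[23] G. Montúfar and J. Rauh, arXiv:1508.03606.

## Appendix A: Models That Satisfy the Assumptions

### 1. Absence of Frozen Sites

Suppose that $\pi_0$ is an RBM with $|b_i^\mu|+\sum_a|W_{ia}^\mu|\le\beta$. Conditioning on the hidden layer gives (A1) with $\varepsilon=e^{-2\beta}/q$.

Suppose instead that $\pi_0$ is a multi-body Potts model in which each site interacts with at most $d$ others, and that changing one color changes $\ln\pi_0$ by at most $\beta$. We use the induction familiar from the Lovász local lemma and Dobrushin's work on lattice gases [17]. Let $E_i$ average a function uniformly over $v_i$, and set

$$
\gamma=2^{-d-1}e^{-\beta},\qquad Z_A=\prod_{i\in A}(1-\gamma E_i)\,\pi_0 .
$$

We claim that $0<\tfrac12Z_A\le Z_{A\cup\{j\}}\le Z_A$ pointwise whenever $j\notin A$.

Assume the claim for sets smaller than $A$, and let $A'$ be $A$ without the neighbors of $j$. Then $0<2^{-d}Z_{A'}\le Z_A\le Z_{A'}$. The factors of $\pi_0$ that contain $j$ involve no site of $A'$. Changing $v_j$ therefore changes $Z_{A'}$ by a factor of at most $e^\beta$. It follows that

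$$
0<E_jZ_A\le E_jZ_{A'}\le e^\beta Z_{A'}\le Z_A/(2\gamma),
$$

which proves the claim.

Each $E_i$ preserves total mass, so $\rho=(1-\gamma)^{-N}Z_{[N]}$ is a probability distribution. The identity $(1-\gamma+\gamma E_i)(1-\gamma E_i)=1-\gamma$ gives $\pi_0=\prod_i(1-\gamma+\gamma E_i)\rho$. This is (A1) with $Y=(1-\gamma)x(v)+\gamma u$ for $v\sim\rho$, and $\varepsilon=\gamma/q$.

### 2. Bounded Susceptibility

Let $\omega_{ij}$ be the largest absolute mixed second difference of $\ln\pi_0$ in the colors at $i\ne j$. External fields do not change it. Changing $v_j$ tilts the conditional law of $v_i$ by a function of oscillation at most $\omega_{ij}$. Along this tilt, the derivative of the probability of any event is a covariance bounded by $\omega_{ij}/4$. The Dobrushin matrix of every $\pi_\lambda$ is therefore bounded by the symmetric matrix $\omega_{ij}/4$.

Suppose that $\max_i\sum_j\omega_{ij}/4\le c<1$. Külske's inequality [18] states that, when the row and column sums of the Dobrushin matrix are at most $c$, a function with single-site oscillations $o_i$ has sub-Gaussian tails about its mean, with variance parameter at most $C(c)\sum_io_i^2$. For $\langle\theta,x\rangle$ we have $\sum_io_i^2\le2|\theta|^2$, and (A2) follows.

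In the Blume–Capel benchmark of Ref. [4], each site has four neighbors with $\omega_{ij}=0.8$, so $c=0.8$. The Potts chain of the main text has $c\le\beta$.

## Appendix B: The State with Prescribed Magnetizations

Let $\mathbb T=\{\theta\in\mathbb R^{Nq}:\sum_\mu\theta_i^\mu=0\text{ for all }i\}$. By (A1), changing one color changes $\pi_0$ by a factor of at most $1/\varepsilon$. With (A3), it follows that changing one color changes $\ln\pi$ by at most $C$. In particular, $|\ln\pi|\le CN$.

**Lemma 1.** *Assume (A1)–(A3) and $g\ge\varepsilon$. Then $0\le\Gamma\le CN$. Moreover, there are a distribution $\nu$ and an orthogonal projection $\Pi$ of rank at most $k+1$ with the following properties, where $K_r=\{v:|\Pi(x(v)-g)|\le r\}$.*

*(i) $\nu$ satisfies the hypotheses of Theorem 2, with mean $g$ and with $\varepsilon^3$ in place of $\varepsilon$.*

*(ii) On $K_r$, we have $|\ln(\nu/\pi)-\Gamma|\le C(r\sqrt\Gamma+r^2)$.*

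*(iii) Both $\nu(K_r^c)$ and $P_g(K_r^c)$ are at most $Ce^{-r^2/C}$.*

*Proof.* Since $\pi_0$ has full support and $g$ is an interior profile, the supremum in Eq. (4) is attained at some $\lambda\in\mathbb T$. The distribution $\nu=\pi_\lambda$ then has frequencies $g$.

(i) Comparing configurations that differ at site $i$ gives $g_i^\mu\ge\varepsilon\,e^{\lambda_i^\mu-\lambda_i^{\mu'}}g_i^{\mu'}$. Hence $e^{\lambda_i^\mu-\lambda_i^{\mu'}}\le\varepsilon^{-2}$, and the entries of $\lambda$ are bounded by $C$. Tilting $P_Y$ by $\lambda$ gives a multiple of $P_{Y'}$, where

$$
Y_i'^{\mu}=\frac{Y_i^\mu e^{\lambda_i^\mu}}{\sum_{\mu'}Y_i^{\mu'}e^{\lambda_i^{\mu'}}}\ge\varepsilon^3 .
$$

After reweighting the mixture, $\nu=\mathbb E\,P_{Y'}$ with $\mathbb EY'=g$. Jensen's inequality and (A2) give

$$
\mathbb E\,e^{\langle\theta,Y'-g\rangle}\le\mathbb E_\nu e^{\langle\theta,x-g\rangle}=e^{F(\lambda+\theta)-F(\lambda)-\langle\theta,g\rangle}\le e^{\sigma^2|\theta|^2/2}. \tag{B1}
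$$

(ii) We first prove a reverse bound. If $\theta\in\mathbb T$ has entries bounded by a constant, then

$$
\ln\mathbb E_\nu e^{-\langle\theta,x-g\rangle}\ge|\theta|^2/C. \tag{B2}
$$

Given $Y'$, the sites are independent. The function $t\mapsto\ln\mathbb E[e^{-t\langle\theta_i,x_i-Y_i'\rangle}\mid Y']$ and its derivative vanish at $0$. On $[0,1]$, its second derivative is the variance of $\mu\mapsto\theta_i^\mu$ under a law whose entries are at least $1/C$. This variance is at least $|\theta_i|^2/C$, because $\theta_i$ has zero sum. Multiplying over the sites and using $\mathbb E\,e^{-\langle\theta,Y'-g\rangle}\ge1$ proves Eq. (B2).

On the affine space $g+\mathbb T$, define the concave function

$$
\Psi(y)=\langle\lambda,y\rangle-F(\lambda)-\Phi(y).
$$

It satisfies $\Psi(g)=\Gamma$ and $\Psi(x(v))=\ln[\nu(v)/\pi(v)]$. Its gradient $\theta(y)\in\mathbb T$ has entries bounded by $C$ and stays in a subspace of dimension at most $k+1$. Let $\Pi$ project on that subspace. Since $\Psi(x(v))\le0$ for some $v$, the bound on the gradient gives $\Gamma\le CN$.

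By concavity, $\Psi(x)\le\Psi(y)+\langle\theta(y),x-y\rangle$. Inserting this in $\mathbb E_\nu e^{-\Psi(x)}=1$ and using Eq. (B2), we obtain

$$
|\theta(y)|^2/C\le\Psi(y)-\langle\theta(y),y-g\rangle. \tag{B3}
$$

At $y=g$, this gives $\Gamma\ge0$ and $|\theta(g)|\le C\sqrt\Gamma$. If $|\Pi(y-g)|\le r$, concavity also gives

$$
\Gamma-r|\theta(y)|\le\Psi(y)\le\Gamma+r|\theta(g)|. \tag{B4}
$$

Together, Eqs. (B3) and (B4) yield $|\theta(y)|^2\le C(\Gamma+r\sqrt\Gamma+r|\theta(y)|)$, so that $|\theta(y)|\le C(\sqrt\Gamma+r)$. Substituting in Eq. (B4) proves (ii).

(iii) In an orthonormal basis of the range of $\Pi$, each coordinate of $\Pi(x-g)$ is sub-Gaussian. This follows from Eq. (B1) under $\nu$ and from Hoeffding's inequality under $P_g$. A union bound over at most $k+1$ coordinates finishes the proof. ∎

To obtain Eq. (6), take $\Phi=0$. The bound $F(\theta)\le\langle\theta,f\rangle+\sigma^2|\theta|^2/2$ gives $\Gamma\ge|g-f|^2/2\sigma^2$. Jensen's inequality gives $\Gamma\le\langle\lambda,g-f\rangle$, and here $|\lambda|=|\theta(g)|\le C\sqrt\Gamma$. Hence $\Gamma\le C|g-f|^2$.

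## Appendix C: Removing Correlations at Low Cut Rank

We use two known results.

**Three Gaussians** ([14, Corollary 1.2], building on work of Talagrand, van Handel and Song). There is a universal $\kappa>0$ with the following property. Let $X$ be a centered random vector in a Euclidean space, with $\mathbb P(|\langle e,X\rangle|\ge t)\le2e^{-t^2/2}$ for all unit vectors $e$ and all $t\ge0$. Then $\kappa X$ has the law of $Z^1+Z^2+Z^3$, where each $Z^t$ is a standard Gaussian vector. The three vectors need not be independent.

**Hypercontractivity** [19]. Take a polynomial in independent standard Gaussians, and multiply its Hermite component of degree $j$ by $\rho^j$, where $\rho^2\le1/5$. The $L^6$ norm of the result is at most the $L^2$ norm of the original.

For $h:[q]^N\to\mathbb R$ and $y\in\mathbb R^{Nq}$, write

$$
\bar h(y)=\sum_vh(v)\prod_iy_i^{v_i}.
$$

This is linear in each $y_i$, and it equals $\mathbb E_{P_y}h$ when $y$ is a profile.

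**Lemma 2.** *Let $Y\ge\varepsilon$ be a random profile and $Z^1,Z^2,Z^3$ standard Gaussian vectors of $\mathbb T$, with arbitrary joint dependence. If $h$ has cut rank at most $R$ and $0\le\tau\le\varepsilon/5$, then*

$$
\mathbb E\,\big|\bar h\big(Y+\tau(Z^1+Z^2+Z^3)\big)\big|\le R^{3/2}\Big(\mathbb E\,\overline{h^2}(Y)\Big)^{1/2}.
$$

*Proof.* Put $\gamma=q\varepsilon\le1$ and $s=3\tau/\gamma$. Write $Y=(1-\gamma)Y^0+\gamma u$, where $Y^0$ is a profile.

Independently of everything else, place each site in a block $A_0$ with probability $1-\gamma$, and in each of $A_1,A_2,A_3$ with probability $\gamma/3$. Set $\xi_i=Y_i^0$ on $A_0$, and $\xi_i=u_i+sZ_i^t$ on $A_t$. The sites are placed independently and $\bar h$ is linear in each of them, so

$$
\bar h\big(Y+\tau(Z^1+Z^2+Z^3)\big)=\mathbb E_{\rm blocks}\,\bar h(\xi). \tag{C1}
$$

Now fix the blocks. For $t=1,2,3$, the functions $h(\cdot,v_{A_t^c})$ span a space of dimension at most $R$. Let $(e^t_j)_j$ be an orthonormal basis of this space for the uniform measure. The three orthogonal projections act on different variables, and each of them fixes $h$. Therefore

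$$
h(v)=\sum_{j=(j_1,j_2,j_3)}a_j(v_{A_0})\,e^1_{j_1}(v_{A_1})\,e^2_{j_2}(v_{A_2})\,e^3_{j_3}(v_{A_3}).
$$

The Cauchy–Schwarz inequality gives $|\bar h(\xi)|\le Q_0Q_1Q_2Q_3$, where

$$
Q_0^2=\sum_j\bar a_j(Y^0_{A_0})^2,\qquad Q_t^2=\sum_j\bar e^{\,t}_j\big((u+sZ^t)_{A_t}\big)^2 .
$$

By Jensen's inequality and Parseval's identity, $Q_0^2\le\overline{h^2}(Y^0_{A_0},u_{A_0^c})$.

To bound $Q_t$, take a basis $\chi_0=1,\chi_1,\dots,\chi_{q-1}$ of functions of one color, orthonormal for the uniform measure. We have $\bar\chi_0(u_i+sZ_i^t)=1$. For $l\ge1$ we have $\bar\chi_l(u_i+sZ_i^t)=s\sqrt q\,G_{il}$, where, for fixed $t$, the $G_{il}$ are independent standard Gaussians. Expand $e_j^t$ in products of the $\chi_l$. Products of distinct $G_{il}$ are orthonormal Hermite polynomials. Thus $\bar e^{\,t}_j$ is a Gaussian polynomial of unit $L^2$ norm, damped with $\rho=s\sqrt q$.

Since $\rho^2\le9/(25q)<1/5$, hypercontractivity gives $\|\bar e^{\,t}_j\|_6\le1$. By the triangle inequality in $L^3$, $\|Q_t\|_6^2\le R$. Hölder's inequality with exponents $(2,6,6,6)$, which requires no independence, now gives

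$$
\mathbb E\big[|\bar h(\xi)|\ \big|\ \text{blocks}\big]\le R^{3/2}\Big(\mathbb E\big[\overline{h^2}(Y^0_{A_0},u_{A_0^c})\ \big|\ \text{blocks}\big]\Big)^{1/2}.
$$

The average of $\overline{h^2}(Y^0_{A_0},u_{A_0^c})$ over the blocks is $\overline{h^2}(Y)$. Equation (C1) and the concavity of the square root complete the proof. ∎

*Proof of Theorem 2.* By the Chernoff bound, $X=(g-Y)/\sigma\in\mathbb T$ satisfies the hypothesis of the three-Gaussians theorem. We may therefore realize $Y$ so that $g-Y=(\sigma/\kappa)(Z^1+Z^2+Z^3)$. Put

$$
m=\Big\lceil\frac{5\sigma}{\kappa\varepsilon}\Big\rceil,\qquad \alpha=2^{-m},\qquad Y^{(j)}=Y+\frac jm(g-Y)\quad(0\le j\le m).
$$

Every $Y^{(j)}$ is a profile with entries at least $\varepsilon$. Moreover, $Y^{(j+1)}=Y^{(j)}+\tau(Z^1+Z^2+Z^3)$ with $\tau=\sigma/(\kappa m)\le\varepsilon/5$.

Normalize $\|h\|_\infty=1$ and set $I_j=\mathbb E\,\overline{h^2}(Y^{(j)})$. The function $h^2$ has cut rank at most $R^2$, and $h^4\le h^2$. Applying Lemma 2 to $h^2$ gives $I_{j+1}\le R^3I_j^{1/2}$, and hence $I_m\le R^6I_0^\alpha$. Since $I_0=\mathbb E_\nu h^2$ and $I_m=\mathbb E_{P_g}h^2$, this is Eq. (8). ∎

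## Appendix D: Recovery above the Threshold

### 1. Cut Rank of the Energy

**Lemma 3.** *If $p$ has size at most $L$ and $s\ge\ln L$, then $\ln p$ is uniformly within $e^{-s}$ of a function of cut rank at most $CL^3s$.*

*Proof.* The input of each hidden unit lies in $[-L^2,L^2]$. The function $t\mapsto\phi(L^2t)$ is analytic and bounded by $3L^2$ in the Bernstein ellipse of parameter $\rho=1+L^{-2}$, since $|\mathrm{Im}\,L^2t|\le1$ there. By Bernstein's theorem [20], a function analytic and bounded by $H$ in this ellipse has a polynomial approximation of degree $d$ on $[-1,1]$ with error at most $2H\rho^{-d}/(\rho-1)$. A degree $d\le CL^2s$ therefore gives error at most $e^{-s}/L$ per unit.

Across any cut, the input of a unit is a sum $z_A+z_{A^c}$. A polynomial of degree $d$ in this sum has rank at most $d+1$. Each Potts term has rank at most one, and the fields and the constant together have rank at most two. Adding these ranks proves the lemma. ∎

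### 2. Proof of Theorem 1(a)

We use the hypothesis only through the squared Hellinger distance

$$
\mathsf H^2(p,\pi)=\sum_v\big(\sqrt{p(v)}-\sqrt{\pi(v)}\big)^2\le D(\pi\|p).
$$

Suppose that it is at most $\delta$ for both models. With $\ell=\ln(p/\pi)$, it equals $\mathbb E_\pi(e^{\ell/2}-1)^2$. We have $|\ell|\le(2+|\ell|)\,|e^{\ell/2}-1|$ and $|\ell|\le CL^3$. Hence $h=\ln p-\ln p'$ satisfies

$$
\|h\|_\infty\le10L^3,\qquad \mathbb E_\pi h^2\le CL^6\delta. \tag{D1}
$$

Let $s=C_1\Lambda$, with $C_1\ge1$ to be chosen. By Lemma 1(iii), there is $r\le C\sqrt s$ with $\nu(K_r^c)\le e^{-2s}$. Lemma 1(ii) then gives

$$
\mathbb E_\nu h^2\le CL^6\big(e^{\Gamma+C(\sqrt{\Gamma s}+s)}\,\delta+e^{-2s}\big)\le CL^6e^{-2s},
$$

provided that $\delta\le e^{-\Gamma-C_2\Delta}$, with $C_2$ large enough in terms of $C_1$.

By Lemma 3, $h$ is uniformly within $2e^{-s}$ of a function $\tilde h$ of cut rank at most $CL^3s$. This function satisfies $\|\tilde h\|_\infty\le CL^3$ and $\|\tilde h\|_{L^2(\nu)}\le CL^3e^{-s}$. Lemma 1(i) and Theorem 2 yield

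$$
d_g(p,p')\le\|h\|_{L^2(P_g)}\le2e^{-s}+CL^{12}s^3e^{-\alpha s}.
$$

Here $C$ and $\alpha$ do not depend on $C_1$. For $C_1$ large enough, the right-hand side is at most $\eta$. ∎

### 3. Proof of Corollary 1(a)

We use the standard likelihood-ratio argument [21]. After padding with hidden units of zero weight, an RBM of size at most $L$ has at most $2L^2$ parameters. The function $\ln p(v)$ is 2-Lipschitz in their $\ell_1$ norm. There is thus a finite set $\mathcal N$ of machines, with $\ln|\mathcal N|\le CL^2\ln(LM)$, such that every $p$ has a neighbor $\tilde p\in\mathcal N$ with $|\ln p-\ln\tilde p|\le1/M$. In particular, $\mathsf H^2(p,\tilde p)\le1/M$.

If $p$ satisfies the likelihood condition, the likelihood ratio of $\tilde p$ to $\pi$ on the sample is at least $e^{-2}$. For fixed $\tilde p$, Markov's inequality applied to the square root of this ratio bounds the probability of that event by

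$$
e\,\big(1-\tfrac12\mathsf H^2(\tilde p,\pi)\big)^M\le e^{1-M\mathsf H^2(\tilde p,\pi)/2}.
$$

By a union bound, with probability at least $1-1/L$ every such $p$ satisfies

$$
\mathsf H^2(p,\pi)\le CL^2\ln(LM)/M .
$$

The right-hand side decreases with $M$. Since $\Gamma\le CL$, it is at most $e^{-\Gamma-C_2\Delta}$ once $M\ge e^{\Gamma+C\Delta}$. The preceding proof then applies with $p'=\pi$. ∎

## Appendix E: Rewriting the Couplings below the Threshold

### 1. Functions of an Integer Statistic

The next lemma is a variant of the representation of symmetric functions in Ref. [22]. The units that cancel its quadratic term are of the kind used in Ref. [23].

**Lemma 4.** *Let $z=\langle w,x\rangle$, where $w$ has nonnegative integer entries and $z\le T$ on all configurations, for an integer $T$. Let $\psi:\{0,\dots,T\}\to[-H,H]$ and $0<\zeta<1$. Then $\psi(z)$ can be written, up to a constant and a uniform error $\zeta$, as a sum of fields and $T+1+Nq$ hidden units. The parameters are bounded by a polynomial in $T$, $Nq$, $H$ and $\ln(1/\zeta)$.*

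*Proof.* Put $A=4H+\ln[(T+1+Nq)/\zeta]$, and extend $\psi$ by zero. The second differences $s_j$ of $\psi(t)+At^2$ at $j=0,\dots,T$ lie in $[A,3A]$. Up to an affine function of $z$,

$$
\psi(z)+Az^2=\sum_{j=0}^Ts_j\,(z-j)_+ .
$$

We have $0\le\phi(y)-y_+\le e^{-|y|}$, and exactly one $j$ equals $z$. So $\sum_j\phi(s_j(z-j))-\ln2$ reproduces the right-hand side with error at most $Te^{-A}$.

It remains to represent $-Az^2=\sum_{i,\mu}x_i^\mu\ell_i^\mu$, where $\ell_i^\mu=-Aw_i^\mu z$ and $|\ell_i^\mu|\le AT^2$. With $A'=A(T^2+1)$, the unit $\phi\big(\ell_i^\mu+A'(2x_i^\mu-1)\big)$ is within $e^{-A}$ of $x_i^\mu\ell_i^\mu+A'x_i^\mu$. All the unwanted affine terms can be canceled by fields and a constant. The total error is at most $(T+Nq)e^{-A}\le\zeta$. ∎

### 2. Proof of Theorem 1(b)

As in the manipulation of explanations [8,9], we change the energy only on a set that the data avoid. Here the set must be recognizable by one hidden layer, and its probability must match the free energy.

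By Lemma 1(iii), there is $r\le C\sqrt\Lambda$ with $P_g(K_r^c)\le(\eta/4L^2)^2$. Let $e_1,\dots,e_d$ be an orthonormal basis of the range of $\Pi$, so that $d\le k+1$. Rounding entrywise, define

$$
z_t=\big\langle\lfloor Ne_t\rfloor+N\mathbf 1,\,x\big\rangle\in\{0,\dots,2N^2\}.
$$

Two configurations with the same $z_t$ have values of $\langle e_t,x\rangle$ that differ by less than one. Let $K$ be the union of the level sets of $(z_1,\dots,z_d)$ that meet $K_r$. Then $K_r\subseteq K\subseteq K_{r+\sqrt d}$, and Lemma 1(ii) gives

$$
\pi(K)\le e^{-\Gamma+C\Delta}\,\nu(K)\le e^{-\Gamma+C\Delta}. \tag{E1}
$$

Since $|U|\le L^2$, the function $G=(U-L^2)\mathbf 1_K$ takes values in $[-2L^2,0]$. Each term $J\prod_{i\in S}x_i^{\mu_i}$ of $U$ is a function of $z_0=\sum_{i\in S}x_i^{\mu_i}$. Its product with $\mathbf 1_K$ is therefore a function of the single integer statistic

$$
z=\sum_{t=0}^d(2N^2+1)^tz_t\le L^C .
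$$

The same is true of $-L^2\mathbf 1_K$. Apply Lemma 4 to these at most $L+1$ functions, with total error $\zeta=\eta e^{-\Gamma}/2$. We obtain a sum $\tilde G$ of hidden units, fields and a constant, with $|\tilde G-G|\le\zeta$. Since $\Gamma\le CN$, the model $p'\propto p\,e^{\tilde G}$ has size at most $(L/\eta)^C$.

By Eq. (3),

$$
d_g(p',p_U)\le\|\tilde G-(U-L^2)\|_{L^2(P_g)}\le\zeta+2L^2P_g(K^c)^{1/2}\le\eta .
$$

Finally, $\tilde G\le\zeta$, so $\mathbb E_pe^{\tilde G}\le e^\zeta$ and $\ln p'\ge\ln p+G-2\zeta$. Averaging over $\pi$ and using Eq. (E1) gives

$$
D(\pi\|p')-D(\pi\|p)\le2L^2\pi(K)+2\zeta\le e^{-\Gamma+C\Delta}. \tag{E2}
$$

This completes the proof. ∎

### 3. Proof of Corollary 1(b)

Lemma 4 turns each Potts term of $\pi$ into hidden units. This gives an RBM $p$ of size at most $(L/\eta)^C$ with $|\ln p-\ln\pi|\le\eta e^{-\Gamma}/2$. Apply Theorem 1(b) to $p$ with accuracy $\eta/2$. The resulting RBM satisfies $d_g(p',\pi_U)\le\eta$ and $D(\pi\|p')\le e^{-\Gamma+C\Delta}$. By Pinsker's inequality, the two laws of the sample are within $[MD(\pi\|p')/2]^{1/2}$ in total variation. This is at most $1/L$ when the constant in the bound on $M$ is large enough. ∎

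## Appendix F: The Lattice-Gas Gauge and Unrestricted Models

*Proof of Proposition 1.* In the lattice-gas gauge, Eq. (2) is a signed sum of $\ln p$ over $2^n$ configurations. Each differs from $(q,\dots,q)$ at no more than $n$ sites, so it has $\pi(v)\ge C^{-n}e^{-\Gamma_{\rm LG}}$. The first claim follows from $h(v)^2\le\mathbb E_\pi h^2/\pi(v)$ and Eq. (D1).

For the second claim, let $v^*$ equal $\mu_S$ on $S$ and $q$ elsewhere. Adding $-\mathbf 1_{\{v=v^*\}}$ to $\ln p$ shifts $J_S^{\mu_S}$ by $-1$. This function depends only on the number of sites at which $v$ agrees with $v^*$. Implement it by Lemma 4 with $\zeta=2^{-n}\eta\,e^{-\Gamma_{\rm LG}}$. The error in the coupling is at most $2^n\zeta\le\eta$. As in Eq. (E2), the divergence increases by at most $\pi(v^*)+2\zeta\le C^ne^{-\Gamma_{\rm LG}}$. ∎

*Proof of Proposition 2.* The function $\ell=\ln(P_g/\pi)$ has mean $\Gamma_{\rm MF}$ under $P_g$, and changing one color changes it by at most $C$. By the bounded-differences inequality, for any fixed $C_1$ the event $\mathcal G=\{|\ell-\Gamma_{\rm MF}|\le C\sqrt{N\Lambda}\}$ has $P_g(\mathcal G^c)\le e^{-C_1\Lambda}$ once $C$ is large enough.

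(a) Equation (D1) used only the bounds on $|\ln p|$ and $|\ln p'|$, and not the form (1). Hence

$$
\mathbb E_{P_g}h^2\le CL^6\big(e^{\Gamma_{\rm MF}+C\sqrt{N\Lambda}}\,\delta+e^{-C_1\Lambda}\big),
$$

where $\delta$ bounds both divergences. This is at most $\eta^2$ for large enough constants.

(b) Since $p'\ge(1-\delta)\pi$, we have $D(\pi\|p')\le2\delta$. Also,

$$
0\le\ln p'-\ln P_g-\ln\delta\le\ln\big(1+e^{-\ell}/\delta\big).
$$

On $\mathcal G$, the right-hand side is at most $\eta/2$ by the choice of $\delta$. It is at most $CN$ everywhere, because $|\ell|\le CN$ and $\ln(1/\delta)\le\Gamma_{\rm MF}\le CN$. Therefore $d_g(p',P_g)\le\eta/2+CNe^{-C_1\Lambda/2}\le\eta$. ∎
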